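# Learning Homomorphisms from Unaligned Positive Data: A Dichotomy under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional assignments of a frontier-to-root lexical-functional grammar are known to be efficiently learnable from positive data which show what each word contributes to the meaning. Without this alignment, the task contains that of learning a string homomorphism $h$ from pairs $(w,h(w))$. In this paper, we classify the latter task for every fixed finite set $X$ of possible images of letters. If the strings in $X$ commute, or if a product of strings in $X$ always determines its number of factors, then $h$ can be learned in polynomial time with polynomially many mistakes. For every other $X$, including $\{\varepsilon,a,b\}$ and $\{a,b,ab\}$, no polynomial-time algorithm predicts $h(w)$ from random examples under all distributions, whatever form its hypotheses take. The negative part assumes either that Goldreich's local pseudorandom generators achieve every polynomial stretch, or that learning with errors is exponentially hard. Under either assumption, the same hardness holds for frontier-to-root lexical-functional grammars with unaligned data, even when the underlying context-free grammar is known.

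## 1 Introduction

R. M. Kaplan and J. Bresnan introduced lexical-functional grammars in 1982 [10]. In 1984, S. Pinker based on them a theory of how a child acquires a language from sentences paired with meanings [17]. In 1990, T. Nishino defined frontier-to-root lexical-functional grammars (FRLFGs) with the aim of making both parsing and learning efficient [15]. In 1992, N. Shimizu, T. Nishino, and S. Hitotsumatsu gave a learning algorithm for FRLFGs [21]. It finds the underlying context-free grammar by the method of Y. Sakakibara [20], and then reads the functional assignments off the meanings. The second step is possible because the meanings contain auxiliary nodes which align them with the sentences. These nodes are not part of what a sentence means, and the definition of equivalence in [21] discards them. If they are also absent from the data, the learner must find out which word contributed what. The simplest form of this problem is to learn a homomorphism $h$ from pairs $(w,h(w))$.

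A. Ehrenfeucht and G. Rozenberg in 1979 [7], and D. Angluin in 1980 [1], showed that the existence of a homomorphism consistent with given data is NP-complete. In 2017, M. Mayer, J. Hamza, and V. Kunčak showed the same for one-state tree-to-string transducers [13]. Such results concern only learners which must output a member of the target class, and this kind of hardness can disappear when other hypotheses are allowed [18]. In 1994, M. Kearns and L. Valiant proved that finite automata are cryptographically hard to learn with any hypotheses [11]. Their result passes to transducers, but it relies on hidden states, and a homomorphism has none. On the positive side, transducers can be learned from suitably chosen examples or from queries [13, 16]. To our knowledge, it has remained unknown whether homomorphisms can be learned efficiently from arbitrarily distributed examples.

In this paper, we show that they cannot, under either of two standard cryptographic assumptions, even if every letter is mapped to $a$, to $b$, or to the empty string. We also find the exact boundary. For a fixed finite set $X$ of possible images, learning takes polynomial time if $X$ is commutative or numerically decipherable (Theorem 1), and it is cryptographically hard otherwise (Theorem 3). The main tool is an unconditional construction (Theorem 2). It evaluates any decision tree of depth $k$ by concatenation alone, in size $2^{O(k\log k)}$, so that the resulting string reveals the value of the tree and nothing else. The construction also reduces the learning of decision trees of depth $\log n/\log\log n$ to the learning of homomorphisms (Theorem 4).

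## 2 Basic Definitions

The empty string is denoted by $\varepsilon$, and the length of a string $u$ by $|u|$. Logarithms are to base 2. Throughout the paper, $X$ is a fixed nonempty finite set of strings over an alphabet $\Delta$. Constants and degrees of polynomials may depend on $X$. The set of products of exactly $m$ members of $X$ is denoted by $X^m$.

The class $H(X)$ consists of all homomorphisms $h:\Gamma^*\to\Delta^*$, for all finite alphabets $\Gamma$, such that $h(\gamma)\in X$ for every $\gamma\in\Gamma$. A *sentence* is a nonempty string $w$ over $\Gamma$, and $(w,h(w))$ is an *example*.

**Definition 1** The set $X$ is *commutative* iff $xx'=x'x$ for all $x,x'\in X$. It is *numerically decipherable* iff $X^m\cap X^{m'}=\emptyset$ whenever $m\ne m'$.

Numerical decipherability can be tested in polynomial time [22]. The set $\{a,ab,bc,c\}$ is numerically decipherable although $a\cdot bc=ab\cdot c$, since each member contains exactly one letter other than $b$. The sets $\{\varepsilon,a,b\}$ and $\{a,b,ab\}$ have neither property. No smaller set lacks both, since two noncommuting strings form a code.

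In the next definition, the algorithm is given $\Gamma$ and a number $N$ which bounds both $|\Gamma|$ and the lengths of the sentences.

**Definition 2**

1. An *on-line learner* for $H(X)$ repeatedly receives a sentence $w$, guesses $h(w)$, and is then told $h(w)$. It is *polynomial* iff its time per round and its total number of mistakes are polynomial in $N$, for every $h\in H(X)$ and every sequence of sentences.
2. A *$t$-predictor* for $H(X)$ is a randomized algorithm with the following property for all sufficiently large $N$, every $h\in H(X)$, and every distribution $D$ on sentences. It may draw independent examples from $D$, and it receives one further sentence $w$ drawn from $D$. It runs for at most $t(N)$ steps and outputs $h(w)$ with overall probability at least $1/2+1/t(N)$. It is *polynomial* iff $t$ is a polynomial.

Prediction is a very weak requirement. Any polynomial-time PAC learner whose hypotheses can be evaluated in polynomial time gives a polynomial predictor. So does a polynomial on-line learner with mistake bound $M$: after a uniformly random number of examples between $0$ and $4M-1$, its next guess is wrong with probability at most $1/4$.

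A *literal* $y$ is a Boolean variable or its negation, and $\bar y=1-y$. A *decision tree of depth $k$* is a complete binary tree of depth $k$ with variables at its internal nodes and bits at its leaves. An assignment $s$ selects a path from the root, and $T(s)$ denotes the bit at the end of that path in the tree $T$. Every function of $k$ variables is computed by such a tree.

We use two assumptions, each of which suffices by itself. An algorithm *distinguishes* two sources iff its acceptance probabilities on them differ by more than $1/3$ for all large values of the size parameter. The first assumption concerns the generator of O. Goldreich [8], and is the one used by A. Daniely and G. Vardi [5].

**Assumption 1** (local pseudorandom generators) For every $\sigma>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ such that no randomized polynomial-time algorithm distinguishes the following two lists of $n^\sigma$ pairs $(I,\beta)$. In both lists, the $I=(i_1,\dots,i_k)$ are independent uniform tuples of distinct indices in $\{1,\dots,n\}$. In the first, $\beta=P(s_{i_1},\dots,s_{i_k})$ for a single uniform $s\in\{0,1\}^n$. In the second, the $\beta$ are independent uniform bits.

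The second assumption is the exponential hardness of the learning with errors problem of O. Regev [19]. For a dimension $\kappa$, let $q$ be the least prime exceeding $\kappa^2$.

**Assumption 2** (learning with errors) For some $\delta>0$, no randomized algorithm running in time $2^{\delta\kappa}$ distinguishes the following two sources of independent samples. The first gives $(\mathbf v,\langle\mathbf v,\mathbf x\rangle+e \bmod q)$, where $\mathbf x\in\mathbb Z_q^\kappa$ is a single uniform secret, $\mathbf v\in\mathbb Z_q^\kappa$ is uniform, and $e$ is a Gaussian of mean $0$ and standard deviation $\kappa$ rounded to an integer. The second gives uniform elements of $\mathbb Z_q^\kappa\times\mathbb Z_q$.

## 3 Frontier-to-Root Lexical-Functional Grammars and Homomorphisms

We recall the part of the formalism that we need; for details, see [21]. An FRLFG attaches *functional assignments* to the symbols on the right-hand sides of a context-free grammar. A nonterminal carries one assignment of the form

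$$\uparrow:=\downarrow,\qquad(\uparrow F):=\downarrow,\qquad\text{or}\qquad((\uparrow F)F'):=\downarrow,$$

where $F$ and $F'$ are function names. A terminal carries one assignment of the same form with a function value in place of $\downarrow$. A terminal which forms a whole right-hand side may carry several assignments, which we list in a fixed order.

The *f-tree* of an internal node of a derivation tree has a root labeled by a special symbol \$. This root has one subtree for each assignment in the rule applied there, from left to right. The subtree is $g$, $F(g)$, or $F(F'(g))$ according to the form of the assignment, where $g$ is the f-tree of the corresponding child or the function value.

The *\$-free tree* is obtained by replacing every node labeled \$, other than the root, by its list of children. Equivalence of FRLFGs is defined in [21] by means of these trees. The *path set* is the set of label sequences from below the root to the leaves of the \$-free tree. It also forgets order and repetition, as the f-structures of [10] do. By *unaligned data* we mean derivation trees with unlabeled internal nodes, paired with their \$-free trees or with their path sets.

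**Example 1** For $h\in H(\{a,b,ab\})$, let $G_1(h)$ have the rules

$$S\to(S,\{\uparrow:=\downarrow\})(A,\{\uparrow:=\downarrow\}),\qquad S\to(A,\{\uparrow:=\downarrow\}),\qquad A\to(\gamma,E_\gamma)\quad(\gamma\in\Gamma).$$

Here $E_\gamma$ contains $(\uparrow F):=+$ for each letter $F$ of $h(\gamma)$, with $a$ listed before $b$. The root of the \$-free tree of $w$ has the subtrees $F_1(+),\dots,F_r(+)$, where $F_1\cdots F_r=h(w)$.

**Example 2** For $h\in H(\{\varepsilon,a,b\})$, let $G_2(h)$ have the rules

$$S\to(\gamma,\{(\uparrow o):=+\})(S,E_\gamma)\quad(\gamma\in\Gamma),\qquad S\to(\#,\{(\uparrow o):=+\}).$$

Here $o$ is a third function name and $\#$ is a new terminal. We put $E_\gamma=\{\uparrow:=\downarrow\}$ if $h(\gamma)=\varepsilon$, and $E_\gamma=\{(\uparrow F):=\downarrow\}$ if $h(\gamma)=F$. The path set of $w\#$ is $\{\,u\,o\,{+}\mid u\text{ is a prefix of }h(w)\,\}$.

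In both examples the underlying context-free grammar is independent of $h$ and unambiguous. It is also cycle-free and reversible, as [21] requires. No values clash and no semantic forms occur, so we impose no further well-formedness filter. An unaligned datum (a \$-free tree for $G_1(h)$, a path set for $G_2(h)$) and the pair $(w,h(w))$ can be computed from each other in polynomial time. In contrast, the full f-tree displays $E_\gamma$ for every letter $\gamma$ of the sentence. From full f-trees, both families are therefore learned with at most $|\Gamma|$ mistakes.

## 4 The Learning Algorithm

In this section, we treat the sets $X$ which have one of the properties in Definition 1. Let $\mu$ be the maximal length of a string in $X$. We first show that numerical decipherability fixes the alignment up to a bounded error.

**Lemma 1** *If $X$ is numerically decipherable, there is a constant $K$ such that, whenever $x_1\cdots x_m=x'_1\cdots x'_m$ with all factors in $X$, the lengths of $x_1\cdots x_i$ and $x'_1\cdots x'_i$ differ by at most $K$ for every $i$.*

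*Proof.* Given $i$, let $j$ be the largest index such that $x'_1\cdots x'_j$ is a prefix of $x_1\cdots x_i$. Then, for some string $d$ with $|d|<\mu$,

$$x_1\cdots x_i=x'_1\cdots x'_j\,d,\qquad d\,x_{i+1}\cdots x_m=x'_{j+1}\cdots x'_m.$$

Suppose that another double factorization $z_1\cdots z_l=z'_1\cdots z'_l$ gives the same $d$ at indices $i'$ and $j'$. Then

$$x_1\cdots x_i\,z_{i'+1}\cdots z_l=x'_1\cdots x'_j\,z'_{j'+1}\cdots z'_l.$$

The two sides have equally many factors, so $i-j=i'-j'$. Thus $i-j$ depends only on $d$. There are finitely many $d$, so $|i-j|\le K_0$ for a constant $K_0$. We may take $K=\mu(K_0+1)$. □

We now describe an on-line learner for numerically decipherable $X$. It does not try to determine $h$. It collects polynomial equations which $h$ satisfies. Counting mistakes by the growth of a linear span is a familiar method (compare [9]), and so is expressing that a linear form has few possible values by a product of low degree [2].

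Take an indeterminate $\xi_{\gamma,x}$ for each $\gamma\in\Gamma$ and $x\in X$. We identify $h$ with the point at which $\xi_{\gamma,x}$ is $1$ if $h(\gamma)=x$, and $0$ otherwise. For a sentence $w=\gamma_1\cdots\gamma_m$ and an integer $r$, let $J(r)=\{r-K,\dots,r+K\}$ and

$$L_i=\sum_{j\le i}\sum_{x\in X}|x|\,\xi_{\gamma_j,x},\qquad Q_{i,r}=\prod_{p\in J(r)}(L_i-p),\qquad Q_{i,r,p}=\prod_{p'\in J(r)\setminus\{p\}}(L_i-p').$$

The value of $L_i$ at $h$ is $|h(\gamma_1\cdots\gamma_i)|$. The learner keeps a basis of a rational vector space $\mathcal W$ of polynomials, initially $\{0\}$. On receiving $w$, it proceeds as follows.

**Step 1.** For each $i$ with $0\le i<m$, look for $r_i\in\{0,\dots,\mu m\}$ such that $Q_{i,r_i}\in\mathcal W$. If the search fails for some $i$, guess $\varepsilon$ and omit Step 2.

**Step 2.** Form a graph as follows. For $0\le i<m$, $p\in J(r_i)$, and $x\in X$, draw an edge labeled $x$ from $(i,p)$ to $(i+1,p+|x|)$ iff its *edge polynomial* $Q_{i,r_i,p}\,\xi_{\gamma_{i+1},x}$ is not in $\mathcal W$. Choose a path of $m$ edges from $(0,0)$, and guess the product of its labels.

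If the guess differs from the answer $u=h(w)$, the learner adds one polynomial to the basis.

**Case 1.** The search failed at $i$. Find any factorization of $u$ over $X$ by dynamic programming. Let $r$ be the total length of its first $i$ factors, and add $Q_{i,r}$.

**Case 2.** The guess came from a path. Choose an edge of the path, leaving $(i,p)$ with label $x$, such that either $x$ does not occur in $u$ immediately after the first $p$ letters, or $i=m-1$ and $p+|x|\ne|u|$. Add its edge polynomial.

**Theorem 1** *If $X$ is commutative or numerically decipherable, then $H(X)$ has a polynomial on-line learner.*

*Proof.* If $X$ is commutative, all its members are powers of one string. Hence $h(w)$ is determined by its length, which is a linear function of the vector of letter counts of $w$. The learner can compute $h(w)$ whenever this vector is in the rational span of the earlier ones. It makes at most $|\Gamma|$ mistakes.

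Let $X$ be numerically decipherable. We show by induction that all members of $\mathcal W$ vanish at $h$, and that every mistake increases $\dim\mathcal W$.

In Case 1, the factorization found has exactly $m$ factors. By Lemma 1, the value of $L_i$ at $h$ lies in $J(r)$, so $Q_{i,r}$ vanishes at $h$. It was not in $\mathcal W$, because the search failed.

Suppose that Step 1 succeeds. Then the value of $L_i$ at $h$ lies in $J(r_i)$ for each $i<m$. An edge polynomial is therefore nonzero at $h$ iff $p=|h(\gamma_1\cdots\gamma_i)|$ and $x=h(\gamma_{i+1})$. Call such an edge *true*. The polynomials of true edges are not in $\mathcal W$, so these edges are present and Step 2 finds a path. If the guess is wrong, an edge as in Case 2 exists, since otherwise the path would spell $u$. That edge is not true, so its polynomial vanishes at $h$. The polynomial was not in $\mathcal W$, because the edge was present.

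All the polynomials have degree at most $2K+1$. Hence there are at most $(|\Gamma||X|+1)^{2K+1}$ mistakes. Their coefficients are integers of $O(\log N)$ bits, so each round takes polynomial time by Gaussian elimination. □

## 5 Evaluating Decision Trees by Concatenation

In this section, we give the main construction. We fix an integer $c\ge0$. The case $c=0$ shows the whole idea; positive $c$ is needed when letters cannot be erased.

**Definition 3** A *$c$-expression* is a formal product of *constant factors* $z$ and *variable factors* $z^{c+y}$, where $z\in\{a,b\}^+$ and $y$ is a literal. Its *size* is the sum of $|z|$ over its factors. Its *value* under an assignment is the string obtained by evaluating the literals. It is *balanced* iff its variable factors can be grouped into pairs $z^{c+y}$, $z^{c+\bar y}$.

Such a pair contributes $2|z|$ to the size, and $(2c+1)|z|$ to the length of the value. The size of a balanced expression is therefore at most twice the length of its value.

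Expressions are programs over a monoid in the sense of D. A. Barrington [3]. We want an expression which takes only two values, so that its value reveals a single bit. For example, $a^{\bar y}b^{y'}a^{y}b^{\bar y'}$ has the value $ba$ if $y=y'=1$, and $ab$ otherwise. In a group, larger programs with two values are built by cancellation. In a free monoid nothing cancels, and every intermediate result stays in the output.

We hide the intermediate results by moving them. We place side by side subexpressions of which exactly one has an exceptional value, while the others form a periodic background. The index of the exceptional one is a sum of literals. Variable factors on both sides can therefore shift it to a fixed position.

Let $U_0=a$, $V_0=b$, $r_j=2(c+1)^2j+c$, and

$$U_{j+1}=U_j^{r_j}\,V_j\,U_j^{r_j+1},\qquad V_{j+1}=U_j^{r_j+1}\,V_j\,U_j^{r_j}.$$

This is a padded form of the Thue–Morse recursion. By induction, $U_j$ and $V_j$ are distinct and have the same length. Since $2r_j+2\le(2c+2)^2(j+1)$, we have

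$$|U_k|\le(2c+2)^{2k}\,k!.\tag{1}$$

**Lemma 2** *For all literals $y_1,\dots,y_j$ and every $\varphi:\{0,\dots,j\}\to\{0,1\}$, there is a balanced $c$-expression whose value is $U_j$ when $\varphi(y_1+\dots+y_j)=0$, and $V_j$ otherwise.*

*Proof.* For $j=0$, take the constant $a$ or $b$. Assume the lemma for $j$, and let $y_1,\dots,y_{j+1}$ and $\varphi$ be given. Write $U=U_j$, $V=V_j$, $p=2c+2$, and $\tau=y_1+\dots+y_j$.

For $0\le i\le j$, the induction hypothesis gives an expression $G_i$ with value $V$ if $\tau=i$, and $U$ otherwise. Let $e_i=\varphi(i+y_{j+1})$. As a function of $y_{j+1}$, this is a literal or a constant. Hence

$$B_i=U^{c+e_i}\,G_i\,U^{c+\bar e_i}$$

is a balanced expression, after empty constant factors are dropped. Its value is $U^p$ if $\tau\neq i$, and $U^{c+e_i}VU^{c+1-e_i}$ if $\tau=i$. Now take the balanced expression

$$\Bigl(\prod_{i=1}^jU^{c+\bar y_i}\Bigr)^{p}\;B_0B_1\cdots B_j\;\Bigl(\prod_{i=1}^jU^{c+y_i}\Bigr)^{p},$$

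where the outer exponent denotes $p$ repetitions. Its value consists of one block $V$, coming from $B_\tau$, and blocks $U$. Put $e=e_\tau=\varphi(y_1+\dots+y_{j+1})$. The number of blocks before $V$ is

$$p(cj+j-\tau)+p\tau+(c+e)=r_j+e,$$

and the number after $V$ is

$$(c+1-e)+p(j-\tau)+p(cj+\tau)=r_j+1-e.$$

Thus the value is $U_{j+1}$ if $e=0$, and $V_{j+1}$ if $e=1$. □

**Theorem 2** *For all $c\ge0$ and $k\ge1$, there are distinct strings $R_0,R_1\in\{a,b\}^*$ of equal length at most $2(2c+3)^{3k}k!$ with the following property. For every decision tree $T$ of depth $k$, there is a $c$-expression of size at most $2|R_0|$ whose value is $R_{T(s)}$ under every assignment $s$. The strings and the expression can be constructed in time polynomial in $|R_0|$ and the size of $T$.*

*Proof.* Write $U=U_k$ and $V=V_k$. Define

$$\rho_0=0,\qquad p_i=2\rho_i+2,\qquad\rho_{i+1}=\rho_i+(c+1)p_i.$$

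Then $p_{i+1}=(2c+3)p_i$. For each node $\nu$ at height $i$ above the leaves, we construct a balanced expression $P_\nu$ whose value under $s$ is

$$\begin{cases}U^{\rho_i+T(s)}\,V\,U^{\rho_i+1-T(s)}&\text{if the path of }s\text{ passes through }\nu,\\ U^{p_i}&\text{otherwise.}\end{cases}$$

Let $\nu$ be a leaf with label $e$. The path reaches $\nu$ iff certain $k$ literals have sum $k$. By Lemma 2, there is an expression $G_\nu$ with value $V$ in that case, and $U$ otherwise. Take $P_\nu=U^eG_\nu U^{1-e}$.

Let $\nu$ have height $i+1$ and variable $y$, and let $\nu_0,\nu_1$ be its children for $y=0,1$. Take

$$P_\nu=(U^{c+\bar y})^{p_i}\;P_{\nu_0}P_{\nu_1}\;(U^{c+y})^{p_i}.$$

If the path avoids $\nu$, the value consists of $(2c+3)p_i=p_{i+1}$ blocks $U$. Otherwise the path passes through $\nu_y$, and the other child contributes $U^{p_i}$. For both $y=0$ and $y=1$, there are then exactly $(c+1)p_i$ blocks $U$ on each side of the value of $P_{\nu_y}$. This gives the required value.

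Take the expression of the root, and let $R_e=U^{\rho_k+e}VU^{\rho_k+1-e}$. These two strings are distinct, and their length is $2(2c+3)^k|U_k|$. The length bound follows from (1), and the size bound holds because the expression is balanced. Following the two recursions writes it out in polynomial time. □

## 6 The Hardness of Learning

In this section, we show that every set $X$ not covered by Theorem 1 can carry out the construction of Section 5, and we draw the consequences for learning.

**Lemma 3** *Let $X$ be neither commutative nor numerically decipherable. There is a constant $C\ge2$ such that, for all $n,k\ge1$, there are an alphabet $\Gamma$ of size $n|X|^2$, homomorphisms $h_s\in H(X)$ on $\Gamma^*$ for $s\in\{0,1\}^n$, and distinct strings $Z_0,Z_1$ with the following property. For every decision tree $T$ of depth $k$ on $n$ variables, there is a sentence $w_T$ of length at most $(Ck)^k$ such that*

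$$h_s(w_T)=Z_{T(s)}\qquad\text{for all }s\in\{0,1\}^n.$$

*The strings $w_T,Z_0,Z_1$ are computable in time polynomial in $n$ and $(Ck)^k$.*

*Proof.* Choose $x,x'\in X$ with $xx'\ne x'x$, and choose $u\in X^r\cap X^{r+d}$ with $d\ge1$. Let $c=r+2$, and define a homomorphism $\theta$ by

$$\theta(a)=(xx'u)^d,\qquad\theta(b)=(x'xu)^d.$$

These strings are distinct and of equal length, so $\theta$ is injective. Using the shorter factorization for every copy of $u$, we see that both lie in $X^{cd}$. Using the longer one for exactly one copy, we see that both lie in $X^{(c+1)d}$. Hence $\theta(z)\in X^{cd|z|}\cap X^{(c+1)d|z|}$ for every $z\in\{a,b\}^+$, and so

$$\theta(z)^c,\ \theta(z)^{c+1}\in X^{m},\qquad\text{where }m=c(c+1)d|z|.\tag{2}$$

Let $\Gamma=\{1,\dots,n\}\times X\times X$, and let $h_s(i,x_0,x_1)=x_{s_i}$. Take the $c$-expression for $T$ from Theorem 2, and translate its factors one by one.

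For a variable factor $z^{c+y}$, use (2) to write $\theta(z)^c=f_1\cdots f_m$ and $\theta(z)^{c+1}=g_1\cdots g_m$ with all factors in $X$. If $y$ is the $i$-th variable, translate the factor into $(i,f_1,g_1)\cdots(i,f_m,g_m)$. If $y$ is its negation, exchange the $f$'s and the $g$'s. For a constant factor $z$, factorize $\theta(z)$ into $cd|z|$ members $f$ of $X$, and use the letters $(1,f,f)$.

Let $w_T$ be the resulting string. Its image under $h_s$ is $\theta(R_{T(s)})$, so we put $Z_e=\theta(R_e)$. Its length is at most $2c(c+1)d|R_0|$, which is at most $(Ck)^k$ for a suitable $C$. □

The important point is that an example $(w_T,h_s(w_T))$ can be produced from $T$ and the single bit $T(s)$, without knowledge of $s$. This allows the usual passage from a predictor to a distinguisher, as in [5].

**Lemma 4** *Let $X$ and $C$ be as in Lemma 3. Suppose that $H(X)$ has a $t$-predictor, which need only work on sentences of length at most $(Ck)^k$. Let $N\ge\max\{n|X|^2,(Ck)^k\}$ be sufficiently large, and write $t=\lceil t(N)\rceil$. Then there is a test with the following properties. It receives $6t^2(t+1)$ independent, identically distributed pairs $(T,\beta)$, where $T$ is a decision tree of depth $k$ on $n$ variables and $\beta$ is a bit, and it runs in time $(tN)^{O(1)}$.*

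1. *If there is an $s$ such that always $\beta=T(s)$, it accepts with probability at least $0.95$.*
2. *If $\beta$ is uniform and independent of $T$, it accepts with probability at most $0.05$.*

*Proof.* Replace each pair by $(w_T,Z_\beta)$, and divide the pairs into $6t^2$ groups of size $t+1$. For each group, run the predictor with fresh random bits for at most $t$ steps. Supply the first $t$ pairs as its examples, and ask it about the sentence of the last pair. Count a success if it outputs the string $Z_\beta$ of that pair. Accept iff the fraction of successes is at least $1/2+1/(2t)$.

In case 1, the pairs are examples of $h_s$, so each group succeeds with probability at least $1/2+1/t$. In case 2, each group succeeds with probability at most $1/2$, since $Z_0\ne Z_1$. The groups are independent. By Hoeffding's inequality, the test errs with probability at most $e^{-3}<0.05$. □

**Theorem 3** *Let $X$ be neither commutative nor numerically decipherable.*

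1. *Under Assumption 1, for every integer $d\ge1$ there is a constant $L$ such that $H(X)$ has no $N^d$-predictor, even for sentences of length at most $L$.*
2. *Under Assumption 2, there is $\eta>0$ such that $H(X)$ has no $N^{\eta\log N/(\log\log N)^3}$-predictor.*

*Proof.* (1) Take $k$ and $P$ from Assumption 1 for $\sigma=3d+1$, and let $L=(Ck)^k$. Suppose that the predictor exists. For large $n$, we can take $N=n|X|^2$ in Lemma 4. The test then needs at most $12N^{3d}\le n^\sigma$ pairs.

Replace each given pair $(I,\beta)$ by $(T_I,\beta)$, where $T_I$ reads the variables indexed by $I$ and applies $P$. For every fixed $s$, the first list of Assumption 1 falls under case 1 of the lemma. The second list falls under case 2. So the test distinguishes the lists in polynomial time, a contradiction.

(2) We use the decryption function of Regev's cryptosystem, as A. R. Klivans and A. A. Sherstov did for intersections of halfspaces [12]. We turn it into a shallow tree by the standard device of tabulating partial inner products.

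Divide the $\kappa$ coordinates into $g=O(\sqrt{\kappa/\log\kappa})$ blocks, each of size at most $l=\lceil\sqrt{\kappa\log\kappa}\rceil$. For each block, and each vector over $\mathbb Z_q$ supported on that block, write its inner product with $\mathbf x$ modulo $q$ in $\lceil\log q\rceil$ bits. Let $s(\mathbf x)$ be the list of all these bits. Its length is $n\le gq^l\lceil\log q\rceil$. For any $\mathbf v$, the product $\langle\mathbf v,\mathbf x\rangle$ is determined by

$$k=g\lceil\log q\rceil=O(\sqrt{\kappa\log\kappa})$$

bits of $s(\mathbf x)$, whose positions depend only on $\mathbf v$. Both $n$ and $(Ck)^k$ are $2^{O(\sqrt\kappa\,(\log\kappa)^{3/2})}$. In Lemma 4 we can therefore choose $N$ with

$$\log N=\Theta\bigl(\sqrt\kappa\,(\log\kappa)^{3/2}\bigr),\qquad\text{so that}\qquad\frac{(\log N)^2}{(\log\log N)^3}=\Theta(\kappa).$$

Given a sample $(\mathbf v,\omega)$, choose a uniform bit $\beta$ and put $\omega'=\omega+\beta\lfloor q/2\rfloor \bmod q$. Let $T$ be the tree which reads the $k$ bits above and computes $\omega'-\langle\mathbf v,\mathbf x\rangle$. It outputs $0$ if this is within $q/4$ of a multiple of $q$, and $1$ otherwise. The tree depends only on $(\mathbf v,\omega')$ and can be built in time $N^{O(1)}$. We give the pairs $(T,\beta)$ to the test.

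If the predictor exists, the whole procedure takes time $2^{O(\eta\kappa)+o(\kappa)}$, where the implied constant does not depend on $\eta$. For small $\eta$ and large $\kappa$, this is below $2^{\delta\kappa}$.

For uniform samples, $(\mathbf v,\omega')$ is independent of $\beta$, so case 2 applies. For samples with secret $\mathbf x$, we have $T(s(\mathbf x))=\beta$ whenever $|e|<q/8$. A single error violates this bound with probability $2^{-\Omega(\kappa^2)}$. Thus all the errors satisfy it with probability $1-o(1)$. Conditioned on this event, the pairs are still independent and identically distributed for each fixed $\mathbf x$, and case 1 applies. The acceptance probabilities differ by at least $0.9-o(1)$, contradicting Assumption 2. □

The same proof turns a polynomial predictor into an algorithm for learning with errors running in time $2^{O(\sqrt\kappa\,(\log\kappa)^{3/2})}$. Much less than exponential hardness is therefore enough to exclude polynomial predictors.

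Theorems 1 and 3, with the remark after Definition 2, give the dichotomy.

**Corollary 1** *Under Assumption 1 or Assumption 2, the following are equivalent for every nonempty finite set $X$ of strings.*

1. *$X$ is commutative or numerically decipherable.*
2. *$H(X)$ has a polynomial on-line learner.*
3. *$H(X)$ has a polynomial predictor.* □

Examples 1 and 2 transfer the negative part to grammars. Predictors for them are defined as in Definition 2, with unaligned data as examples.

**Corollary 2** *Under Assumption 1 or Assumption 2, there is no polynomial predictor for the \$-free trees of FRLFGs, and none for their path sets. This holds even for FRLFGs with at most three function names, one function value, and a known reversible underlying grammar having at most two nonterminals and right-hand sides of length at most two.* □

Finally, we give a reduction which needs no assumption. In Lemma 3 the sentence encodes a tree and the homomorphism encodes an assignment. When letters can be erased, these roles can be exchanged.

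**Theorem 4** *Let $k=\lceil\log n/\log\log n\rceil$. There are an alphabet $\Gamma$, distinct strings $R_0,R_1$, and a map $s\mapsto w_s$ from $\{0,1\}^n$ to sentences over $\Gamma$, all computable in time polynomial in $n$, with the following property. For every decision tree $T$ of depth $k$ on $n$ variables, there is $h_T\in H(\{\varepsilon,a,b\})$ such that $h_T(w_s)=R_{T(s)}$ for all $s$. Hence a polynomial-time PAC learner for $H(\{\varepsilon,a,b\})$ gives one for these decision trees.*

*Proof.* Extend $s$ by $s_{n+1}=0$ and $s_{n+2}=1$. Then $T$ is described by an index $i(\nu)\le n+2$ for each node $\nu$ of the complete binary tree of depth $k$. At an internal node it names the variable, and at a leaf it names the constant output.

Let $T^*$ be the decision tree of depth $k+1$ which has a new variable $y_\nu$ at each of these nodes, and which outputs the last bit that it reads. It does not depend on $T$. Under the assignment $y_\nu=s_{i(\nu)}$, its value is $T(s)$.

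Apply Theorem 2 to $T^*$ with $c=0$. The expression has size $2^{O(k\log k)}=n^{O(1)}$. Since $(z_1\cdots z_m)^y=z_1^y\cdots z_m^y$ for $y\in\{0,1\}$, we may split it into factors $\alpha$, $\alpha^{y_\nu}$, and $\alpha^{\bar y_\nu}$ with $\alpha\in\{a,b\}$.

Let $\Gamma$ consist of $a$, $b$, and all triples $(\nu,i,\alpha)$. Let $h_T$ fix $a$ and $b$, and let it map $(\nu,i,\alpha)$ to $\alpha$ if $i=i(\nu)$, and to $\varepsilon$ otherwise. To form $w_s$, keep the constant factors and replace

$$\alpha^{y_\nu}\ \text{ by }\prod_{i:\,s_i=1}(\nu,i,\alpha),\qquad\alpha^{\bar y_\nu}\ \text{ by }\prod_{i:\,s_i=0}(\nu,i,\alpha).$$

Then $h_T(w_s)$ is the value of the expression under $y_\nu=s_{i(\nu)}$, namely $R_{T(s)}$. A labeled example $(s,\beta)$ of $T$ is thus converted into the example $(w_s,R_\beta)$ of $h_T$. A hypothesis for $h_T$ is converted back by testing whether it outputs $R_1$ on $w_s$. □

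These trees include all functions which depend on $k$ of the $n$ variables. To our knowledge, no polynomial-time learner for such functions is known for any unbounded $k$, even under the uniform distribution; see [14].

Theorem 4 also gives an unconditional bound for statistical query learners. By [4], learning a class of $M$ pairwise uncorrelated functions with error $1/4$, for large $M$, needs at least $M^{1/3}/2$ queries if the tolerance is at least $M^{-1/3}$. A statistical query about $(w_s,R_\beta)$ is one about $(s,\beta)$. Taking the parities of $k$ variables, we obtain this bound for $H(\{\varepsilon,a,b\})$ with $M=\binom nk=N^{\Omega(\log N/\log\log N)}$.

## 7 Conclusion

In this paper, we classified the learning of homomorphisms from unaligned positive data for every fixed finite set of images. Under either of two cryptographic assumptions, polynomial-time learning is possible exactly when the images commute or the output determines the number of input letters. Under the same assumptions, the alignment used in [21] cannot be dropped if efficient learning is required for all distributions of sentences.

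The negative results concern exact prediction under specially constructed distributions, and they make no claim about natural text. The lower bounds are quasi-polynomial, and we have not proved matching upper bounds.

There is an obstacle to a much stronger form of Theorem 2. The number of occurrences of a string of length $d$ as a subsequence of the value of an expression is a polynomial of degree at most $d$ in the variables. Hence the two values of an expression for the parity of $k$ variables have the same subsequence counts for all lengths below $k$. The shortest such pairs known to us, due to M. Dudík and L. J. Schulman [6], have length $2^{O(\log^2k)}$, so expressions of polynomial size for parity would improve their bound. Whether all homomorphisms can be learned in quasi-polynomial time is left open.

## References

[1] D. Angluin, Finding Patterns Common to a Set of Strings, *Journal of Computer and System Sciences*, 21, pp.46-62, 1980.

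[2] S. Arora and R. Ge, New Algorithms for Learning in Presence of Errors, In *Proceedings of ICALP*, pp.403-415, 2011.

[3] D. A. Barrington, Bounded-Width Polynomial-Size Branching Programs Recognize Exactly Those Languages in NC¹, *Journal of Computer and System Sciences*, 38, pp.150-164, 1989.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis, In *Proceedings of STOC*, pp.253-262, 1994.

[5] A. Daniely and G. Vardi, From Local Pseudorandom Generators to Hardness of Learning, In *Proceedings of COLT*, 2021. arXiv:2101.08303.

[6] M. Dudík and L. J. Schulman, Reconstruction from Subsequences, *Journal of Combinatorial Theory, Series A*, 103, pp.337-348, 2003.

[7] A. Ehrenfeucht and G. Rozenberg, Finding a Homomorphism between Two Words is NP-Complete, *Information Processing Letters*, 9, pp.86-88, 1979.

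[8] O. Goldreich, *Candidate One-Way Functions Based on Expander Graphs*, ECCC TR00-090, 2000.

[9] D. Helmbold, R. Sloan, and M. K. Warmuth, Learning Integer Lattices, *SIAM Journal on Computing*, 21, pp.240-266, 1992.

[10] R. M. Kaplan and J. Bresnan, Lexical-Functional Grammar: A Formal System for Grammatical Representation, In *The Mental Representation of Grammatical Relations*, MIT Press, pp.173-281, 1982.

[11] M. Kearns and L. Valiant, Cryptographic Limitations on Learning Boolean Formulae and Finite Automata, *Journal of the ACM*, 41, pp.67-95, 1994.

[12] A. R. Klivans and A. A. Sherstov, Cryptographic Hardness for Learning Intersections of Halfspaces, *Journal of Computer and System Sciences*, 75, pp.2-12, 2009.

[13] M. Mayer, J. Hamza, and V. Kunčak, Proactive Synthesis of Recursive Tree-to-String Functions from Examples, In *Proceedings of ECOOP*, 2017. arXiv:1701.04288.

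[14] E. Mossel, R. O'Donnell, and R. A. Servedio, Learning Functions of k Relevant Variables, *Journal of Computer and System Sciences*, 69, pp.421-434, 2004.

[15] T. Nishino, An Efficiently Parsable and Learnable Subclass of Lexical-Functional Grammars, *IEICE Technical Report*, 90:25, pp.55-64, 1990.

[16] J. Oncina, P. García, and E. Vidal, Learning Subsequential Transducers for Pattern Recognition Interpretation Tasks, *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, pp.448-458, 1993.

[17] S. Pinker, *Language Learnability and Language Development*, Harvard University Press, 1984.

[18] L. Pitt and L. G. Valiant, Computational Limitations on Learning from Examples, *Journal of the ACM*, 35, pp.965-984, 1988.

[19] O. Regev, On Lattices, Learning with Errors, Random Linear Codes, and Cryptography, *Journal of the ACM*, 56:6, Article 34, 2009.

[20] Y. Sakakibara, Efficient Learning of Context-Free Grammars from Positive Structural Examples, *Information and Computation*, 97, pp.23-60, 1992.

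[21] N. Shimizu, T. Nishino, and S. Hitotsumatsu, Learning Frontier-to-Root Lexical-Functional Grammars from Positive Data, *RIMS Kôkyûroku*, 790, pp.50-56, 1992.

[22] A. Weber and T. Head, The Finest Homophonic Partition and Related Code Concepts, *IEEE Transactions on Information Theory*, 42, pp.1569-1575, 1996.
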